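\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\aE}{\alpha_{EDF}}
\newcommand{\aT}{\alpha_{EDF\mbox{-}EDT}}
\newcommand{\aS}{\alpha_{SD\mbox{-}EDT}}
\newcommand{\qed}{\hfill$\square$}
\begin{document}
\title{Comparison of the loss ratio of EDF with early discarding against all scheduling policies, under exponential service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a firm real time system with renewal arrivals, exponential service times and independent, identically distributed deadlines, Das, Jenkins and Sengupta ranked earliest deadline first with early discarding (EDF-EDT) as the best of six policies in terms of loss ratio. They asked whether it is optimal among policies that use early discarding. In this article, EDF-EDT is compared in the same model with every policy, including those that know the future. If some policy has loss ratio $\alpha$, then EDF-EDT has loss ratio at most $\alpha(1+\ln(1/\alpha))$. Below critical load, it is also within an explicit factor of $\alpha$ that does not depend on the deadlines. Neither bound can be lowered by a constant factor. Near critical load, with long deadlines and bounded inter-arrival variance, a new policy that uses service times only for early discarding is asymptotically optimal among all policies. It beats all six by an unbounded factor when, for instance, arrivals are Poisson and the shortest deadline has a fixed positive probability. Of the three conjectures stated by those authors, one is proved and two are refuted, one of them with non-Poisson arrivals.
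\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a firm real time system, a job that is unfinished at its deadline is lost. When the processor falls behind, some work has to be given up, and the number of lost jobs depends on whether this work is taken from many short jobs or from a few long ones. This article determines how much a scheduler can gain from that choice.

We consider the $G/M/1/G$ queue, with one server and cost-free preemption. Job $j$ arrives at time $r_j$, needs service time $S_j$ and must be completed by $d_j=r_j+D_j$. The inter-arrival times $\tau_j=r_j-r_{j-1}$, the service times and the relative deadlines $D_j$ form three independent i.i.d.\ sequences. The service times are exponential, and their mean is the unit of time. We write $\E\tau=1/\lambda$, so that $\lambda$ is the load. The $D_j$ are positive, with distribution $G$ and essential infimum $m$. The \textit{lead time} of job $j$ at time $u$ is $d_j-u$.

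The two basic service orders are first come first served (\textit{FCFS}) and preemptive earliest deadline first (\textit{EDF}), with ties broken by order of arrival. Either can be combined with one of two devices. Under the early discarding technique (\textit{EDT}), a job that gets or regains the server is dropped if its remaining service time exceeds its lead time. Under exact admission control (\textit{EAC}), an arrival is admitted only if it and all the jobs already admitted can finish on time in the given order. This makes six policies.

Towsley and Panwar \cite{tp} showed that \textit{EDF} is optimal among policies that ignore service times. The main result of Das, Jenkins and Sengupta \cite{djs} is that \textit{EDF-EDT} has the smallest loss ratio of the six. They left open whether it is optimal among policies that use \textit{EDT}, and they stated three conjectures. Their later work gives an exact analysis of \textit{FCFS-EAC} \cite{djs2} and an approximation for \textit{EDF-EDT} \cite{djs3}, both for Poisson arrivals. Kruk, Lehoczky, Ramanan and Shreve \cite{klrs} proved that \textit{EDF} minimizes lost \textit{work}, and found its heavy traffic limit. These results do not determine how few \textit{jobs} can be lost when service times are known.

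In this article, we enlarge the comparison of \cite{djs} from six policies to all policies. We give sharp bounds on the factor by which \textit{EDF-EDT} can be beaten. We then construct a policy that is asymptotically optimal near critical load with long deadlines, and which answers the open question in the negative. From \cite{djs} we use only two sample path facts: adding \textit{EDT} to \textit{EDF} does not increase the loss ratio (Proposition~2 there), and \textit{FCFS-EDT} and \textit{FCFS-EAC} have equal loss ratios (Proposition~8 there).

Section~\ref{dom} contains the general comparisons and the new policy. Section~\ref{det} treats deterministic deadlines, and Section~\ref{conc} gives some concluding remarks. All proofs are in the appendix.

\section{Some bounds, dominances and non-dominances}\label{dom}
A \textit{policy} is any rule that produces a schedule. It may use all arrival epochs, service times and deadlines, past and future. Its loss ratio $\alpha_{sp}$, written $\alpha^G_{sp}$ when necessary, is the upper limit, as $n\to\infty$, of the expected fraction of jobs lost when the first $n$ jobs are offered. Let $\alpha_*$ be the infimum of $\alpha_{sp}$ over all policies.

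For $\lambda<1$, let $\sigma$ be the root in $(0,1)$ of $\sigma=\E e^{-(1-\sigma)\tau}$. The \textit{FCFS} queue without deadlines has stationary mean waiting time $\sigma/(1-\sigma)$ \cite{asm}. For Poisson arrivals, $\sigma=\lambda$.

\bigskip
\textit{Proposition} 1. In a $G/M/1/G$ queue, every policy $sp$ satisfies
\begin{equation}\label{log}
\aT\le\aE\le\alpha_{sp}\Big(1+\ln\frac1{\alpha_{sp}}\Big).
\end{equation}
If $\lambda<1$, then also
\begin{equation}\label{const}
\aT\le\aE\le\frac{\alpha_{sp}}{1-\sigma}.
\end{equation}

\bigskip
For example, with Poisson arrivals at half load, the loss ratio of \textit{EDF-EDT} is at most twice that of the best schedule chosen in hindsight, whatever the deadline distribution. The bound (\ref{const}) weakens as $\lambda\to1$, and we now show that a large gain is available there.

The \textit{sparse deferral} policy, \textit{SD-EDT}, has parameters $0<t<M<m$. Go through the jobs in \textit{EDF} order. Mark the first job, and then each job whose deadline is at least $t$ later than that of the last marked job. The jobs present are served preemptively in three priority classes, with \textit{EDF} order inside each:
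\begin{enumerate}
\item marked jobs with lead time at most $t$;
\item unmarked jobs, and marked jobs with lead time above $M$;
\item marked jobs with lead time in $(t,M]$.
\end{enumerate}
\textit{EDT} is applied as usual. Since $M<m$, the mark of a job is known before it matters. Thus the policy is on-line and non-idling, and service times enter only through the \textit{EDT} test.

Call a sequence of $G/M/1/G$ queues \textit{critical} if $m\to\infty$, $\lambda\to1$ and, for a constant $K$,
$$\E\tau^2\le K,\qquad \E D\le Km,\qquad \lambda\ge1-K/m.$$
For such a sequence, put
\begin{gather*}
b=(1-1/\lambda)^++1/m,\qquad L=\ln(1/b),\\
t=L-6\ln L,\qquad M=1/(bL).
\end{gather*}
Then $L\to\infty$, and eventually $0<t<M<m$.

\bigskip
\textit{Proposition} 2. Along a critical sequence, $\aE$ is of exact order $b$, and \textit{SD-EDT} is asymptotically optimal among all policies. More precisely,
$$\aS\sim\alpha_*\sim\aE/L.$$

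\bigskip
To compare this with the six policies, define
$$\gamma=\E e^{-(D-m)}\cdot\inf_u\E[e^{-(\tau-u)}\mid\tau\ge u],$$
the infimum being over $u\ge0$ with $P(\tau\ge u)>0$.

\bigskip
\textit{Proposition} 3. In a $G/M/1/G$ queue, each of the six policies satisfies
$$\alpha_{sp}\ge\frac{\gamma}{1+2\gamma}\,\aE.$$
Hence, along a critical sequence with $\gamma$ bounded away from zero, $\aS/\alpha_{sp}=O(1/L)\to0$ for all six.

\bigskip
The condition on $\gamma$ holds if the arrivals are Poisson, or the inter-arrival times are uniformly bounded, and $P(D\le m+C)$ stays away from zero for some constant $C$. This covers any fixed finitely supported deadline distribution that is scaled up, and any fixed distribution of finite mean that is shifted to the right. For Poisson arrivals at $\lambda=1$, such deadlines give loss ratios of order at least $1/m$ under the six policies, and of order $1/(m\ln m)$ under \textit{SD-EDT}. In particular, \textit{EDF} is not the best service order to combine with \textit{EDT}.

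Conjecture~1 of \cite{djs} says that $\alpha_{EDF\mbox{-}EAC}\le\alpha_{FCFS\mbox{-}EAC}$ in every $G/M/1/G$ queue. It fails for bursty arrivals.

\bigskip
\textit{Counter-example 1.} Let $\tau$ equal $2\epsilon$ with probability $q$, and $3$ otherwise. Let $D$ equal $1$ or $1+3\epsilon$ with equal probabilities. If $q<1$ is close enough to $1$, then $\alpha_{EDF\mbox{-}EAC}>\alpha_{FCFS\mbox{-}EAC}$ for all sufficiently small $\epsilon>0$.

\section{Deterministic deadline}\label{det}
When $D$ is constant, \textit{EDF} and \textit{FCFS} coincide, and so do their four modifications. In this case the optimum can also be identified below critical load. Let \textit{DL} (drop the longest) serve in order of arrival and, whenever an arrival raises the workload above $D$, drop the job with the longest remaining service time. This is an on-line use of Moore's rule \cite{moore}.

\bigskip
\textit{Proposition} 4. For a fixed renewal arrival process with $\lambda<1$ and a deterministic deadline $D\to\infty$,
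$$\alpha_{DL}\sim\alpha_*\sim(1-\sigma)\aE.$$

\bigskip
\textit{Proposition} 5. Both bounds on $\aT$ in Proposition~1 are sharp over the class of $G/M/1/G$ queues. For every $\epsilon>0$, there is a queue with deterministic deadline in which
$$\aT\ge(1-\epsilon)\,\aS\Big(1+\ln\frac1{\aS}\Big),$$
and one with $\lambda<1$ in which $\aT\ge(1-\epsilon)\alpha_{DL}/(1-\sigma)$.

\bigskip
We next compare deterministic and random deadlines. Movaghar \cite{mov} showed that, in the $M/M/1/G$ queue under \textit{FCFS}, the deterministic deadline is the best one with a given mean. The same statement for \textit{EDF} was conjectured by Kargahi and Movaghar \cite{km}, and is Conjecture~2 of \cite{djs}. It holds in a stronger form.

\bigskip
\textit{Proposition} 6. In an $M/M/1/G$ queue, if $\int f\,dG\le\int f\,dG'$ for all bounded, nonincreasing, convex $f$ on $(0,\infty)$, then $\alpha^G_{EDF}\le\alpha^{G'}_{EDF}$. In particular, for a specified mean deadline, $\alpha^{Det}_{EDF}\le\alpha^G_{EDF}$.

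\bigskip
Conjecture~3 of \cite{djs} is the corresponding statement for \textit{EDF-EDT}. It fails by an unbounded factor.

\bigskip
\textit{Counter-example 2.} Let $T\ge12$, and take Poisson arrivals of rate $\lambda=1/(1-e^{-T})$. Let $G$ give probability $1/T$ to the point $T$ and the rest to a point $B>T$. Then
$$\limsup_{B\to\infty}\aT^G\le\frac{e^{\lambda}}{T}\,e^{-T}<\frac14\,e^{-T}\le\aT^{Det},$$
whatever the value of the deterministic deadline.

\section{Concluding Remarks}\label{conc}
\textit{EDF-EDT} sheds excess load mainly when lead times have become short, so each lost job removes little work. \textit{SD-EDT} reacts to congestion earlier. It holds back a sparse set of jobs and tests them at lead time $t$, so that almost every lost job removes more than $t$ units of work. The logarithm comes from the exponential tail, as it does in Bansal's analysis of the shortest remaining processing time policy \cite{bansal}.

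The bounds in Propositions~1 and~3 hold at all parameter values, but the advantage of \textit{SD-EDT} is proved only in the limit. Its parameters were chosen to simplify the proof, and no claim is made for moderate deadlines. We do not know whether the condition on $\gamma$ can be removed from the second part of Proposition~3, or whether Conjecture~1 of \cite{djs} holds for Poisson arrivals.

\appendices
\section{Proofs of propositions}
Call $[r_j,d_j]$ the window of job $j$. For a finite set $\mathcal J$ of jobs, let
\begin{equation}\label{Lam}
\Lambda(\mathcal J)=\max_{A\subseteq\mathcal J}\Big\{\sum_{j\in A}S_j-\Big|\bigcup_{j\in A}[r_j,d_j]\Big|\Big\},
\end{equation}
where $|\cdot|$ denotes length. Write $\Lambda_n$ for its value on the first $n$ jobs. The function $\Lambda$ is superadditive over disjoint sets, and does not decrease when windows shrink. Adding job $j$ raises it by an amount in $[0,S_j]$.

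The following lemma is a form of Horn's feasibility condition \cite{horn} and of the lost work optimality of \textit{EDF} \cite[Theorem~5.1]{klrs}. A proof is included for completeness.

\bigskip
\textit{Lemma.} Every schedule of $\mathcal J$ leaves at least $\Lambda(\mathcal J)$ units of work unserved, and \textit{EDF} leaves exactly that much. Moreover, $\aE=\lim_n\E\Lambda_n/n=\sup_n\E\Lambda_n/n$.

\textit{Proof.} The lower bound holds because jobs are served only in their windows. Under \textit{EDF}, let $d$ be the last epoch at which a job expires unfinished. Let $[s,d]$ be the longest interval throughout which some job with deadline at most $d$ is present. During it, the server works exactly on the jobs whose windows lie in $[s,d]$. Their unserved work is therefore their total size minus $d-s$. All other unfinished jobs expire before $s$. Repeating the construction gives disjoint intervals, and the jobs inside them form a set $A$ attaining the bound.

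Let $c_j$ be the time in the window of $j$ that is not used by jobs of higher priority. It is independent of $S_j$, so the loss probability $\E e^{-c_j}$ equals the expected unserved work $\E(S_j-c_j)^+$. Thus \textit{EDF} loses $\E\Lambda_n$ jobs on average, and this sequence is superadditive.\qed

\bigskip
\textit{Proof of Proposition 1.} The inequality $\aT\le\aE$ is \cite[Proposition~2]{djs}. Under any policy, the lost jobs have total size at least $\Lambda_n$. Since $S_j\le z+(S_j-z)^+$,
\begin{equation}\label{z}
\aE\le z\alpha_{sp}+e^{-z}\qquad(z\ge0).
\end{equation}
The choice $z=\ln(1/\alpha_{sp})$ gives (\ref{log}).

For (\ref{const}), scan the jobs in the order $n,n-1,\ldots,1$, adding each to a current block. As soon as the block has $\Lambda>0$, close it and start a new one. Let $\nu$ be the number of closed blocks. They are disjoint and infeasible, so every schedule loses at least $\nu$ jobs.

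By (\ref{Lam}), adding job $k$ changes the value of the current block from $0$ to $(S_k-c_k)^+$, for some $c_k\ge0$ independent of $S_k$. The mean of this quantity is the probability that $k$ closes the block. Summing over all blocks $\mathcal B$ gives $\E\sum\Lambda(\mathcal B)=\E\nu$.

If the latest job of $\mathcal B$ is $i<n$, form $\mathcal B'$ by replacing each deadline $d_j$ by $\min(d_j,r_{i+1})$. The block containing $n$ is left unchanged. The new blocks occupy non-overlapping time intervals and can be scheduled separately, so $\Lambda_n\le\sum\Lambda(\mathcal B')$. We claim that
$$\Lambda(\mathcal B')\le\Lambda(\mathcal B)+W_i,$$
where
$$W_i=\max_{k\le i}\big(S_k+\cdots+S_i-(r_{i+1}-r_k)\big)^+.$$
Indeed, take $A\subseteq\mathcal B'$ and consider the components of the union of its windows. The component containing $r_{i+1}$, if any, contributes at most $W_i$ to (\ref{Lam}). The other components consist of unchanged windows, and together contribute at most $\Lambda(\mathcal B)$.

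Now $W_i$ is the waiting time of job $i+1$ in the initially empty queue without deadlines, so $\E W_i\le\sigma/(1-\sigma)$. A block has latest job $i<n$ exactly when job $i+1$ closes a block. This event depends only on $(S_k,D_k)_{k>i}$ and $(\tau_k)_{k>i+1}$, and is independent of $W_i$. Hence
$$\E\Lambda_n\le\E\nu+\frac{\sigma}{1-\sigma}\,\E\nu=\frac{\E\nu}{1-\sigma}.$$
Divide by $n$ and let $n\to\infty$.\qed

\bigskip
\textit{Proof of Proposition 2.} Take $L$ large, $1/2\le\lambda\le2$ and $r_1=0$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

{\sc Step 1: the loss ratio of EDF.} Let $A$ consist of the jobs $j\le n$ with $d_j\le r_n$, so that $\Lambda_n\ge\sum_AS_j-r_n$. Lorden's inequality bounds the renewal function at $x$ by $\lambda x+\lambda^2\E\tau^2$ \cite{asm}. Hence the expected number of jobs left out of $A$ is at most $Cm$. Letting $n\to\infty$ gives $\aE\ge1-1/\lambda$.

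Next take $n=\lceil m^2\rceil$. By the Markov and Chebyshev inequalities, with probability at least $1/2$ we have $r_n\le n+Cm$ and at most $Cm$ jobs are left out. The service times are independent of these events. The central limit theorem therefore gives $P(\Lambda_n\ge m)\ge c$, and the Lemma gives $\aE\ge c/m$. Thus $\aE\ge cb$.

For an upper bound, consider a deterministic deadline $x$. Let $V_j\le x$ be the waiting time of job $j$, and $Y_j=\min(V_j+S_j,x)$. The job leaves $O_j=V_j+S_j-Y_j$ unserved, and $V_{j+1}=(Y_j-\tau_{j+1})^+$. We square this recursion, as in Kingman's bound. Since $2xO_j\le(V_j+S_j)^2-Y_j^2$ and $Y_j\ge V_j$,
$$2xO_j\le V_j^2-V_{j+1}^2+2V_j(S_j-\tau_{j+1})+S_j^2+\tau_{j+1}^2.$$
Averaging bounds the loss ratio by $(1-1/\lambda)^++(2+K)/(2x)$.

Let $\beta(y)$ be the loss ratio of \textit{EDF} when all deadlines are shortened by $y\in[0,m/2]$. The last bound and monotonicity give $\aE=\beta(0)\le\beta(m/2)\le Cb$.

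For jobs $1,\ldots,k$ listed in order of arrival, the union of the shortened windows has length
$$\sum_{j\le k}\big\{\min(r_{j+1},\max_{i\le j}d_i-y)-r_j\big\},$$
with $r_{k+1}$ read as $\infty$. This is concave in $y$, so $\beta$ is convex by (\ref{Lam}). As $M/m\le1/L$,
\begin{equation}\label{shift}
\beta(M)\le\beta(0)+\frac{2M}{m}\beta(m/2)=(1+o(1))\aE.
\end{equation}

{\sc Step 2: large losses.} Compare \textit{SD-EDT} with an \textit{EDF} system that receives only the jobs with $S_j\le M$, with deadlines $d_j-M$. We claim that, until time $d_j-M$, such a job has received no more service under \textit{SD-EDT} than in the comparison system.

Use induction in \textit{EDF} order. Suppose that \textit{SD-EDT} serves $j$ at a time before $d_j-M$ when $j$ is unfinished but waiting in the comparison system. That system is then serving a job $i$ ahead of $j$, whose original lead time exceeds $M$. By induction, $i$ is unfinished under \textit{SD-EDT}. It has not been discarded, because $S_i\le M$. So \textit{SD-EDT} would prefer $i$ to $j$, a contradiction. The claim follows.

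Consequently, \textit{SD-EDT} is busy whenever the comparison system is. Its unserved work per job is thus at most $\beta(M)+\E[S;S>M]$. Call a loss \textit{large} if the job leaves more than $t$ units unserved, and \textit{small} otherwise. By (\ref{shift}), large losses contribute at most
\begin{equation}\label{large}
\frac{\beta(M)+(M+1)e^{-M}}{t}=(1+o(1))\frac{\aE}{L}
\end{equation}
to the loss ratio. It remains to show that small losses are negligible.

{\sc Step 3: a deviation bound.} Let $R(I)$ and $N(I)$ count the arrivals and the deadlines in an interval $I$. For $s>0$,
$$P(R(I)>k)\le e^{s|I|}(\E e^{-s\tau})^k\le e^{s|I|-k(s/\lambda-Ks^2/2)}.$$
For small $\theta>0$, the choice $s=\lambda\theta(1+C\theta)$ makes $s/\lambda-Ks^2/2\ge\theta+\theta^2$. Summing over $k$ gives $\E e^{\theta R(I)}\le C\theta^{-2}e^{s|I|}$.

Given the arrivals, $N(I)$ is a sum of independent indicators, so the conditional mean of $e^{\theta N(I)}$ is at most $\exp\{(e^\theta-1)\int R(I-y)\,G(dy)\}$. Jensen's inequality now gives, for all $\theta$ below a positive constant,
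\begin{equation}\label{mgf}
\E e^{\theta N(I)}\le C\theta^{-2}\exp\{\lambda\theta(1+C\theta)|I|\}.
\end{equation}

Fix an integer $k$ and put $H=\lceil b^{-2}\rceil$. Let $\mathcal G$ be the event that no subinterval of $[k-H,k+1]$ of length at most $t$ contains more than $L^2$ deadlines. Cover this range by $O(H)$ overlapping intervals of length $2t$, and apply (\ref{mgf}) with constant $\theta$. This gives $P(\mathcal G^c)\le e^{-cL^2}$.

Put $S'_j=\min(S_j,t)$ for marked jobs and $S'_j=S_j$ for the others. Let $U(I)$ be the sum of $S'_j$ over $d_j\in I$, and let $\eta=e^{-t}/L^2=bL^4$. Every deadline $d$ has a marked deadline in $(d-t,d]$. So on $\mathcal G$, an interval $I\subseteq[k-H,k+1]$ contains at least $N(I)/L^2-1$ marked deadlines.

The marks are independent of the service times, and a mark lowers the mean of $S'_j$ by $e^{-t}$. Given the marks, $\E e^{\theta S'_j}\le\exp(\theta\E S'_j+8\theta^2)$ for $\theta\le1/2$. On $\mathcal G$, the mean of $e^{\theta U(I)}$ given the arrivals and deadlines is therefore at most
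$$\exp\{1+\theta(1-\eta+8\theta)N(I)\}.$$
Take $\theta=c\eta$ with $c$ small. Since $\lambda\le1/(1-b)$ and $b=o(\eta)$, (\ref{mgf}) yields, for every real $z$,
\begin{equation}\label{dev}
P\big(U(I)\ge|I|+z,\ \mathcal G\big)\le C\theta^{-2}e^{-\theta z-\theta\eta|I|/2}.
\end{equation}

{\sc Step 4: small losses.} Suppose that a job $j$ with $d_j\in[k,k+1)$ suffers a small loss. It is still present at time $d_j-t$. It is also unmarked, because a marked job has top priority from that time on, and is either completed or discarded with more than $t$ units left.

Call an unmarked job \textit{urgent} while it is present with lead time at most $M$. Let $[u,d_j-t]$ be the longest interval with this right end throughout which some job is urgent. Then $u\le d_j-M$. During this interval the server is busy, and works only on
\begin{itemize}
\item unmarked jobs with deadlines in $[u+M,d_j]$, and
\item marked jobs with deadlines in $[u,d_j]$, during the last $t$ units of their windows.
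\end{itemize}
To see the first item, note that an unmarked job in service is urgent, and became so no earlier than $u$. Its deadline is at most $d_j$, by urgency before time $d_j-M$ and by the presence of $j$ afterwards. Each job $i$ thus receives at most $S'_i$ units of service in the interval.

{\sc Case 1.} Let $s=\lfloor u\rfloor\ge k-H$, and put $I=[s+M,k+1]$. The work done is at least $|I|+M-t-2\ge|I|+3M/4$. So either $U(I)\ge|I|+M/2$, or the marked jobs with deadlines in $[s,s+M)$ have total size at least $M/4$. Since $\theta M=cL^3$, (\ref{dev}) bounds the probability of the first event, on $\mathcal G$, by $e^{-cL^3}$. There are at most $M/t+1$ of those marked jobs, so the second event has probability at most $2^{M/t+1}e^{-M/8}$. There are $O(e^{2L})$ possible values of $s$.

{\sc Case 2.} Let $u<k-H$, and put $I=[k-H,k+1]$. The work done during $[k-H,k-t]$ shows that $U(I)\ge|I|-t-1$. Since $\theta\eta H\ge cL^8$, (\ref{dev}) bounds the probability of this, on $\mathcal G$, by $e^{-cL^8}$.

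Hence a small loss with deadline in $[k,k+1)$ has probability at most $e^{-cL^2}$, uniformly in $k$ and $n$. By (\ref{mgf}), $\E N([k,k+1])^2\le C$. The Cauchy--Schwarz inequality then bounds the expected number of such losses by $e^{-cL^2}$. In expectation, all but $o(n)$ of the first $n$ deadlines lie in $[0,3n]$. Small losses therefore contribute $O(e^{-cL^2})=o(b/L)$ to the loss ratio.

Together with (\ref{large}), this gives $\aS\le(1+o(1))\aE/L$. Taking $z=L+\ln L$ in (\ref{z}) gives $\alpha_*\ge(1-o(1))\aE/L$.\qed

\bigskip
\textit{Proof of Proposition 3.} We may assume $\gamma>0$. Let $\ell_n$ be the expected number of losses among $n$ jobs. By the Lemma, it suffices to bound the expected unserved work by $(2+1/\gamma)\ell_n+o(n)$. For \textit{EDF} and \textit{FCFS}, this work equals $\ell_n$, by the argument in the Lemma.

{\sc Admission control.} This case also covers \textit{FCFS-EDT}. Job $j$ is admitted when $S_j\le c_j$, for a threshold $c_j\ge0$ independent of $S_j$. Put $g_j=\tau_{j+1}+D_{j+1}-m$. We claim that
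\begin{equation}\label{cap}
c_{j+1}\le c_j-S_j1_{\{S_j\le c_j\}}+g_j.
\end{equation}
Under \textit{FCFS-EAC}, this follows from $c_j=(D_j-V_j)^+$, where $V_j$ is the workload found by $j$.

Under \textit{EDF-EAC}, $c_j=\min_{d\ge d_j}\{d-r_j-V_j(d)\}$, where $V_j(d)$ is the part of that workload due by $d$. Let $d^*$ attain the minimum, and put $d'=\max(d^*,d_{j+1})\le d^*+g_j$. Then
$$V_{j+1}(d')\ge V_j(d^*)+S_j1_{\{S_j\le c_j\}}-\tau_{j+1},$$
and using $d'$ in the formula for $c_{j+1}$ gives (\ref{cap}).

Let $\gamma_0=\E e^{-g_j}\ge\gamma$. Integrating over $S_j$ in (\ref{cap}) gives $\E e^{-c_{j+1}}\ge\gamma_0\E[c_je^{-c_j}+e^{-2c_j}]$. Since $\ell_n=\sum_j\E e^{-c_j}$,
\begin{equation}\label{adm}
\sum_{j\le n}\E\big[e^{-c_j}(c_j+e^{-c_j})\big]\le\ell_n/\gamma_0+1.
\end{equation}
The expected unserved work is $\sum_j\E[(1+c_j)e^{-c_j}]$, which is at most $(1+1/\gamma_0)\ell_n+1$.

{\sc EDF-EDT.} Let $F$ be the part of the window of $j$ not used by jobs of higher priority. It is independent of $S_j$, and we condition on it. For $u\in F$, put $x=d_j-u$ and $y=|F\cap[r_j,u]|$. The sum $x+y$ is nonincreasing in $u$, and is at least $|F|$. Thus $j$ is in service at $u$ exactly when $y<S_j\le x+y$, which has probability $e^{-y}(1-e^{-x})$. It is lost with probability $e^{-|F|}$.

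Its expected unserved work is therefore
\begin{align*}
&e^{-|F|}+\int_Fe^{-x-y}\,du\\
&\qquad\le2e^{-|F|}+\int_Fe^{-x}\,e^{-y}(1-e^{-x})\,du,
\end{align*}
where we used $\int_Fe^{-2x-y}du\le e^{-|F|}$. The last term has mean $J_j=\E\int_{\Sigma_j}e^{-(d_j-u)}du$, where $\Sigma_j$ is the interior of the set of times at which $j$ is served. It remains to show that $\gamma\sum_jJ_j\le\ell_n+o(n)$.

Continue the input sequence beyond $n$, and let $f$ be the first index above $j$ with $r_f\ge d_j-m$. All jobs from $f$ onwards have lower priority than $j$. Hence $\Sigma_j$ is determined by the jobs before $f$. Given $f$ and those jobs, the definition of $\gamma$ shows that $e^{-(d_f-d_j)}$ has mean at least $\gamma$. As $S_f$ is an independent exponential variable,
$$P(d_f-S_f\in\Sigma_j)\ge\gamma J_j.$$
On this event, $j$ keeps $f$ from the server beyond its latest feasible starting time $d_f-S_f$, so $f$ is lost if $f\le n$. Only one job is in service at that time, so no loss is counted twice. Finally, $\sum_{j\le n}P(f>n)=o(n)$. This proves the inequality, and the last assertion follows from Proposition~2.\qed

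\bigskip
\textit{Verification of Counter-example 1.} The gaps of length $3$ split the input into independent clusters, whose size $N$ is geometric. It suffices to compare the expected numbers admitted in one cluster.

In the limit model $\epsilon=0$, all its jobs arrive together with deadline $1$, and each is admitted in turn if it fits. Let $R$ be the number admitted. For an admitted job $k$, let $s_k\le1$ be the time left uncommitted just after its admission, and let $R_k$ be the number admitted after it.

For $\epsilon>0$, deadlines are out of order only when a job $k$ with the longer relative deadline is followed by a job $k+1$ with the shorter one. Then $d_k=d_{k+1}+\epsilon$. Given that job $k$ exists, this pattern has probability $q/4$.

Run both policies on the same input, up to their first disagreement. By the Lemma, \textit{EDF-EAC} admits any job that \textit{FCFS-EAC} admits. A disagreement at job $k+1$ thus requires the above pattern, with $k$ admitted, and with the workload including $k+1$ ending in $(d_{k+1},d_k]$. These conditions are also sufficient if $S_k>3\epsilon$, for then $k$ has more than $\epsilon$ units left and can be served last. They confine $S_{k+1}$ to an interval of length $\epsilon$ whose position tends to $s_k$, so its probability is $\epsilon e^{-s_k}+o(\epsilon)$.

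At the disagreement, \textit{EDF-EAC} gains one job. Afterwards it can admit only jobs of size $O(N\epsilon)$, and so none in the limit. Meanwhile \textit{FCFS-EAC} continues as in the limit model with job $k+1$ deleted. Because $N$ is geometric, the number of its later admissions has the conditional law of $R_k$.

Given $N$, the expected difference is at most $\epsilon N^2$ in absolute value. By dominated convergence, the expected advantage of \textit{EDF-EAC}, divided by $\epsilon$, tends to
$$\frac q4\,\E\!\!\sum_{k\ \mathrm{admitted}}\!\!e^{-s_k}(1-R_k)\le\frac q4\Big(\E R-\frac{\E[R(R-1)]}{2e}\Big).$$
This is negative once $\E R>1+2e$. An infinite cluster has infinitely many admissions almost surely, so $\E R\to\infty$ as $q\to1$.\qed

\bigskip
\textit{Proof of Proposition 4.} A drop under \textit{DL} removes at least as much work as the arrival brought, so all other jobs finish on time. Under each policy, divide time into cycles, starting at arrivals to an empty system. Until the workload first exceeds $D$, a cycle is the same under \textit{DL}, under \textit{EDF} and without deadlines. Let $p$ be the probability of such an overflow. Given overflow, the excess $O$ is exponential with mean $1$. Let $Y\ge O$ be the longest remaining service time at that moment.

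We first show that $Y\to\infty$ in conditional probability, using the standard exponential change of measure \cite{asm}. Let $\kappa=1-\sigma$, let $Z_k=S_1+\sum_{i=2}^k(S_i-\tau_i)$, and let $\nu$ be the first $k$ with $Z_k>D$. Obtain $\widetilde P$ by reweighting the laws of $S_i$ and $\tau_i$ by $e^{\kappa S_i}$ and $e^{-\kappa\tau_i}$. The likelihood ratio at $\nu$ is $\sigma e^{\kappa Z_\nu}$. Under $\widetilde P$ the drift is positive, the cycle is infinite with positive probability, and the excess is exponential. Hence $p\ge ce^{-\kappa D}$, with $c>0$ independent of $D$.

If $Y\le x$, then the last $\lfloor D/x\rfloor-1$ service times are all at most $x$. For fixed $x$, this event has $\widetilde P$-probability tending to zero, by $\widetilde P(\nu\le D^2)\to1$ and a union bound. So overflow with $Y\le x$ has probability $o(e^{-\kappa D})=o(p)$, as required.

Let $X_k$ be the sum of $S_i-\tau_i$ over the first $k$ arrivals after the overflow. A further drop in the cycle, at the $k$th of these, requires $X_k>Y-O$. The sum $\sum_kP(X_k>y)$ is finite at $y=0$ by Chernoff's bound, and tends to zero as $y\to\infty$. Thus \textit{DL} loses $p(1+o(1))$ jobs per cycle on average.

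Under \textit{EDF}, the work lost in the cycle is at least $O+\max_kX_k^+$, the maximum being over the arrivals in the cycle. The number of these tends to infinity with $D$. By Fatou's lemma, the expected lost work per cycle is at least
$$p\Big(1+\frac{\sigma}{1-\sigma}-o(1)\Big).$$
By dominated convergence, the mean numbers of jobs per cycle under the two policies have the same finite limit. Hence $\alpha_{DL}\le(1-\sigma+o(1))\aE$. The matching lower bound on $\alpha_*$ is (\ref{const}).\qed

\bigskip
\textit{Proof of Proposition 5.} With a deterministic deadline, (\ref{adm}) applies to \textit{EDF-EDT}, with $\gamma_0=\E e^{-\tau}$. The function $x-1+e^{-x}$ is nonnegative and convex. Its tangent at $z>0$ gives
$$x\le z+\frac{x-1+e^{-x}}{1-e^{-z}}.$$
Apply this with $x=c_j$ to the unserved work $\sum_j\E[(1+c_j)e^{-c_j}]$, and use (\ref{adm}). We obtain
$$\aE\le\Big(1+z+\frac{1/\gamma_0-1}{1-e^{-z}}\Big)\aT.$$
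With $z=\sqrt{1/\gamma_0-1}$, the factor tends to $1$ as $\gamma_0\to1$, uniformly in $D$.

There are two-point inter-arrival distributions with any specified mean and with $\gamma_0$ arbitrarily close to $1$. Fix one with mean $1$, and let $D\to\infty$. Proposition~2 gives $\aS(1+\ln(1/\aS))\sim\aE$, which proves the first assertion. For the second, take mean $2$ and use Proposition~4.\qed

\bigskip
\textit{Proof of Proposition 6.} Take the jobs arriving in $[0,H]$. Their number differs from $\lambda H$ by $o(H)$ in mean, so $\E\Lambda/(\lambda H)\to\aE$. Wrap their windows around a circle of circumference $H$, and define $\Lambda^\circ$ by (\ref{Lam}) on the circle. It differs from $\Lambda$ by at most the total size of the jobs due after $H$, which has mean $\lambda\E\min(D,H)=o(H)$. So it suffices to compare the values of $\E\Lambda^\circ$.

Given the number of jobs, their arrival points are independent and uniform. Tag one job, and fix its size and all the other jobs. Let $\Psi(I)$ be the value of $\Lambda^\circ$ when the tagged job has window $I$. For $J\subseteq I\cap I'$, we claim that
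\begin{equation}\label{super}
\Psi(I)+\Psi(I')\le\Psi(I\cup I')+\Psi(J).
\end{equation}

Let $A$ and $A'$ attain the maxima on the left, and let $Q$ and $Q'$ be the sets covered by their windows. If the tagged job belongs to both, use $A\cup A'$ for $\Psi(I\cup I')$ and $A\cap A'$ for $\Psi(J)$. Otherwise, use $A\cup A'$ for $\Psi(J)$ and $A\cap A'$ for $\Psi(I\cup I')$. In either case the total work is unchanged, and the covered sets lie in $Q\cup Q'$ and $Q\cap Q'$. Their total length is at most $|Q|+|Q'|$, which proves (\ref{super}).

Let $f(x)$ be the average of $\Psi([u,u+x])$ over $u$. It is bounded, continuous and nonincreasing. In (\ref{super}), take $I=[u,u+x+h]$, $I'=[u+h,u+x+2h]$ and $J=[u+h,u+x+h]$. Averaging gives $2f(x+h)\le f(x+2h)+f(x)$, so $f$ is convex.

Changing the deadline distribution from $G$ to $G'$, one job at a time, therefore cannot decrease $\E\Lambda^\circ$. The last assertion follows from Jensen's inequality.\qed

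\bigskip
\textit{Verification of Counter-example 2.} For a deterministic deadline, $\gamma=\lambda/(1+\lambda)\ge1/2$, and the excess load gives $\aE\ge1-1/\lambda=e^{-T}$. Proposition~3 yields $\aT^{Det}\ge e^{-T}/4$.

Under $G$, call a job \textit{short} if $D_j=T$. A short job with $S_j>T$ is never served. Delete these jobs and ignore all deadlines. The resulting reference queue has load
$$\lambda\{1-(1+1/T)e^{-T}\}<1,$$
and does not depend on $B$. Its workload bounds the workload of the undeleted jobs under \textit{EDF-EDT}. As $B\to\infty$, the fraction of jobs arriving in reference busy periods of length at least $B-T$ tends to zero.

In any shorter busy period, the jobs with $D_j=B$ are all completed, and the short jobs have priority over them. A short job is then lost only if its sojourn time would exceed $T$ in the \textit{FCFS} queue fed by all the short jobs alone, without deadlines. The deleted jobs also meet this condition. That queue is $M/M/1$ with load $\lambda/T$, so the condition has probability at most $e^{-(1-\lambda/T)T}=e^{\lambda-T}$. Short jobs form a fraction $1/T$ of the input, and $e^\lambda/T<1/4$ for $T\ge12$.\qed

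\end{document}
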